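\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\title{A Short Regret Proof for Parameter-free SC-Adagrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gouda, Naveed and Kamath placed SC-Adagrad experts under a MetaGrad master and
stated an $O(d\log T)$ regret bound for strongly convex losses of unknown
modulus. We give a short, self-contained proof for their algorithm. One estimate
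on the gradient of a quadratic controls both levels: it reduces the analysis of
the master to Jensen's inequality, and it pays for the growth of an expert's
preconditioner. The bound follows by summing over the rounds for one expert,
fixed in advance.
\end{abstract}

\section{Introduction}

Online convex optimization is a game on a convex set $C\subseteq\R^d$. In each
round $t=1,\dots,T$:
\begin{itemize}
  \item the learner commits to a point $\x_t\in C$;
  \item an adversary picks a convex function $f_t$;
  \item the learner pays $f_t(\x_t)$ and sees the gradient of $f_t$ at $\x_t$.
\end{itemize}
Performance is measured by the regret
\[
  R_T=\sum_{t=1}^T f_t(\x_t)-\min_{\x\in C}\sum_{t=1}^T f_t(\x).
\]
Online gradient descent has regret $O(\sqrt T)$ \cite{zinkevich}. For
$\lambda$-strongly convex losses this improves to $O(\log T)$, provided the step
size is tuned to $\lambda$ \cite{hak}.

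The main result of Gouda, Naveed and Kamath \cite{gnk} is that a two-level
method with coordinatewise step sizes has regret $O(d\log T)$ without being told
$\lambda$. We prove this for the same algorithm, under the same assumptions and
with the same data-dependent logarithmic term (Theorem~\ref{thm:main}). The
argument uses no regret bound from elsewhere. The explicit prefactor printed in
\cite{gnk} needs a correction, which we explain after the proof.

\section{Related Work}

Adagrad \cite{dhs} gives each coordinate its own step size. Its strongly convex
variant, SC-Adagrad, divides by the sum of squared gradients in place of the
square root of that sum. Mukkamala and Hein \cite{mh} analyze this variant and
credit its constant-damping form to earlier work of Duchi, Hazan and Singer. Its
tuning depends on $\lambda$.

MetaGrad \cite{metagrad} avoids such tuning by taking a tilted average of experts
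with different learning rates, and Maler \cite{maler} adds the surrogate loss
used below. The analysis in \cite{gnk} follows that of Maler. It bounds a
cumulative mixture potential through the scalar inequality $e^{z-z^2}\le1+z$ and
adds the SC-Adagrad bound. It then optimizes the learning rate in hindsight,
rounds it to the grid to obtain a square-root bound, and removes the square root
by tuning a second parameter. We need neither the scalar inequality nor the
mixture potential, and we skip both optimizations and the square-root bound.
This also avoids a gap: the quantity held fixed in the first optimization
\cite[(5.4.4)]{gnk} itself depends on the learning rate.

Other algorithms adapt to $\lambda$ with $O(\log T)$ regret. Zhang et al.\
\cite{usc} use a different master and invoke the second-order regret bound of
Adapt-ML-Prod. Asgari \cite{asgari} and Yang et al.\ \cite{yang} replace the grid
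by a regularized leader on a cone in $\R^{d+1}$, whose analysis requires
stability estimates for non-diagonal matrices. These results do not cover the
algorithm of \cite{gnk}.

We borrow two ideas that appear in \cite{asgari,yang}. The surrogate depends only
on the scaled displacement $\eta(\x-\x_t)$, and the analysis can take $\eta$ of
order $\lambda/G^2$ from the outset. Applying Jensen's inequality to exponential
weights with an exp-concave loss is classical \cite{kw}, and van der Hoeven et
al.\ \cite{faces} interpret tilted averages as reductions to exp-concave
surrogates. Lemma~\ref{lem:expert} is a one-round form of the standard
computation in \cite{hak,mh}. Our contribution is to combine these ideas so that
both levels rest on the single estimate of Lemma~\ref{lem:grad}.

\section{Setup}

\subsection{Notation}
The set $C$ is closed and convex and contains the starting point $\mathbf 0$.
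The losses are differentiable, $\g_t=\nabla f_t(\x_t)$, and $\x^*$ minimizes
$\sum_t f_t$ over $C$. We write $\|\cdot\|$ for the Euclidean norm and $\odot$
for the coordinatewise product.

\subsection{Assumptions and Definitions}
There are constants $G,D,\lambda>0$ such that the following hold for all $t$ and
all $\x,\y\in C$.

\smallskip\noindent
\textbf{Assumption 1:} $\|\nabla f_t(\x)\|\le G$.

\smallskip\noindent
\textbf{Assumption 2:} $\|\x-\y\|\le D$.

\smallskip\noindent
\textbf{Assumption 3:}
$f_t(\y)\ge f_t(\x)+\langle\nabla f_t(\x),\y-\x\rangle+\frac\lambda2\|\y-\x\|^2$.

\smallskip\noindent
\textbf{Definition 1: Weighted norm and projection.} For a positive definite
matrix $A$, put $\|\z\|_A^2=\z^\top A\z$, and let $\Pi_C^A(\z)$ be the point of
$C$ nearest to $\z$ in this norm.

\smallskip
If $\p=\Pi_C^A(\z)$, first-order optimality gives
$(\z-\p)^\top A(\p-\x^*)\ge0$. Expanding $\|(\z-\p)+(\p-\x^*)\|_A^2$ then gives
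the usual inequality
\begin{equation}\label{eq:proj}
  \|\Pi_C^A(\z)-\x^*\|_A\le\|\z-\x^*\|_A .
\end{equation}

\section{Algorithm}

We recall the method of \cite{gnk}. Its inputs are $G,D,T$ and any $\delta>0$.
With $k=\lceil\frac12\log_2T\rceil$, the grid of learning rates and the prior are
\[
  \eta_j=\frac{2^{-j}}{5GD},\qquad
  \pi_1^{\eta_j}=\frac{k+2}{k+1}\cdot\frac1{(j+1)(j+2)},\qquad j=0,\dots,k.
\]
These weights sum to one, and each is at least $(k+1)^{-2}$. (In \cite{gnk} they
carry a common factor $1/3$, which changes no prediction.) Expert $\eta$ runs on
the surrogate loss
\[
  s_t^\eta(\x)=\eta\langle\g_t,\x-\x_t\rangle+\eta^2G^2\|\x-\x_t\|^2 .
\]

\begin{algorithm}[H]
\caption{Meta algorithm}\label{alg:meta}
\For{$t=1,\dots,T$}{
  Play $\x_t=\sum_\eta\pi_t^\eta\eta\,\x_t^\eta\big/\sum_\eta\pi_t^\eta\eta$
  and pass $\x_t,\g_t$ to the experts\;
  $\pi_{t+1}^\eta=\pi_t^\eta e^{-s_t^\eta(\x_t^\eta)}/Z_t$ for each $\eta$, where
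  $Z_t=\sum_\eta\pi_t^\eta e^{-s_t^\eta(\x_t^\eta)}$\;
}
\end{algorithm}

\begin{algorithm}[H]
\caption{SC-Adagrad expert with learning rate $\eta$}\label{alg:expert}
$\x_1^\eta=\mathbf 0$, \ $A_0=\delta I$, \ $\alpha=1/(4\eta^2)$\;
\For{$t=1,\dots,T$}{
  $\h_t=\nabla s_t^\eta(\x_t^\eta)$\;
  $A_t=A_{t-1}+\diag(\h_t\odot\h_t)$\;
  $\x_{t+1}^\eta=\Pi_C^{A_t}\big(\x_t^\eta-\alpha A_t^{-1}\h_t\big)$\;
}
\end{algorithm}

\noindent
The quantities $\alpha,\h_t,A_t$ depend on $\eta$. Every $\x_t^\eta$ lies in $C$,
and hence so does $\x_t$.

\section{Regret Analysis}

\subsection{Preliminaries}
All the surrogates of round $t$ come from one quadratic:
\[
  s_t^\eta(\x)=\varphi_t\big(\eta(\x-\x_t)\big),\qquad
  \varphi_t(\w)=\langle\g_t,\w\rangle+G^2\|\w\|^2 .
\]
Since $\eta\le1/(5GD)$, every point $\w_t^\eta=\eta(\x_t^\eta-\x_t)$ lies in the
ball $B=\{\w:\|\w\|\le1/(5G)\}$.

\begin{lemma}\label{lem:grad}
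On $B$ we have $\|\nabla\varphi_t\|^2\le2G^2$.
\end{lemma}
\begin{proof}
$\|\g_t+2G^2\w\|\le G+\frac25G<\sqrt2\,G$.
\end{proof}

\subsection{Meta Regret}
The master has surrogate loss $s_t^\eta(\x_t)=0$, so its regret to expert $\eta$
in round $t$ is $-s_t^\eta(\x_t^\eta)$.

\begin{lemma}\label{lem:meta}
For every grid point $\eta$,
$\;-s_t^\eta(\x_t^\eta)\le\ln\pi_{t+1}^\eta-\ln\pi_t^\eta$.
\end{lemma}
\begin{proof}
By the weight update, the claim is that $Z_t\le1$. The Hessian of
$e^{-\varphi_t}$ is
$e^{-\varphi_t}(\nabla\varphi_t\nabla\varphi_t^\top-2G^2I)$, so
Lemma~\ref{lem:grad} makes $e^{-\varphi_t}$ concave on $B$. The definition of
$\x_t$ says that $\sum_\eta\pi_t^\eta\w_t^\eta=\mathbf 0$. By Jensen's inequality,
\[
  Z_t=\sum_\eta\pi_t^\eta e^{-\varphi_t(\w_t^\eta)}
  \le e^{-\varphi_t(\mathbf 0)}=1.\qedhere
\]
\end{proof}

\subsection{Expert Regret}
For a fixed expert $\eta$ and $0\le t\le T$, put
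\[
  P_t=\frac1{2\alpha}\|\x_{t+1}^\eta-\x^*\|_{A_t}^2-\frac\alpha2\ln\det A_t .
\]

\begin{lemma}\label{lem:expert}
If $\alpha\ge1$, then $s_t^\eta(\x_t^\eta)-s_t^\eta(\x^*)\le P_{t-1}-P_t$.
\end{lemma}
\begin{proof}
Let $\z=\x_t^\eta-\x^*$. Since $\h_t=\eta\nabla\varphi_t(\w_t^\eta)$,
Lemma~\ref{lem:grad} gives
$A_t-A_{t-1}\preceq\|\h_t\|^2I\preceq2\alpha\eta^2G^2I$. Using \eqref{eq:proj},
then this bound and $1-r\le-\ln r$, we get
\begin{align*}
  \|\x_{t+1}^\eta-\x^*\|_{A_t}^2
  &\le\|\z-\alpha A_t^{-1}\h_t\|_{A_t}^2\\
  &=\|\z\|_{A_t}^2-2\alpha\langle\h_t,\z\rangle
    +\alpha^2\sum_{i=1}^d\Big(1-\frac{(A_{t-1})_{ii}}{(A_t)_{ii}}\Big)\\
  &\le\|\z\|_{A_{t-1}}^2
    -2\alpha\Big[\langle\h_t,\z\rangle-\eta^2G^2\|\z\|^2\Big]
    +\alpha^2\ln\frac{\det A_t}{\det A_{t-1}} .
\end{align*}
The square bracket equals $s_t^\eta(\x_t^\eta)-s_t^\eta(\x^*)$, because
$s_t^\eta$ is quadratic with Hessian $2\eta^2G^2I$. Divide by $2\alpha$.
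\end{proof}

\subsection{Total Regret}

\begin{theorem}\label{thm:main}
Under Assumptions 1--3, Algorithms~\ref{alg:meta} and~\ref{alg:expert} have
regret $R_T=O(d\log T)$ for $T\ge2$, with a constant depending only on
$G,D,\lambda,\delta$. More precisely, let $K=\max\{4G^2/\lambda,\,5GD,\,4\}$. If
$\eta_k\le\frac12$, then some grid point $\eta\in[\frac1K,\frac12]$ satisfies
\begin{equation}\label{eq:main}
  R_T\le K\bigg(2\ln(k+1)+\frac1{25}+\frac{D^2\delta}{2\alpha}
  +\frac\alpha2\sum_{i=1}^d\ln\frac{v_i+\delta}{\delta}\bigg),
  \qquad v_i=\sum_{t=1}^Th_{t,i}^2 .
\end{equation}
If $\eta_k>\frac12$, then $R_T\le4/(25GD)$.
\end{theorem}

\begin{proof}
The choice of $k$ gives $\eta_k^2G^2D^2\le1/(25T)$. If $\eta_k>\frac12$, it
follows that $R_T\le GDT\le4/(25GD)$.

Otherwise let $\eta$ be the largest grid point not exceeding
$\theta=\min\{\lambda/(2G^2),\frac12\}$, or $\eta=\eta_k$ if there is none. Then
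$\eta\le\frac12$, so $\alpha\ge1$. Also $\eta=\eta_0$ or $2\eta>\theta$, so
$1/\eta\le K$. By Assumption~3,
\[
  \eta\big(f_t(\x_t)-f_t(\x^*)\big)
  \le-s_t^\eta(\x^*)+\Big(\eta^2G^2-\frac{\eta\lambda}2\Big)\|\x_t-\x^*\|^2
  \le-s_t^\eta(\x^*)+\frac1{25T},
\]
since the coefficient in parentheses can be positive only when $\eta=\eta_k$.
Bound $-s_t^\eta(\x^*)$ by adding Lemmas~\ref{lem:meta} and~\ref{lem:expert}, and
sum over $t$:
\[
  \eta R_T\le\ln\frac{\pi_{T+1}^\eta}{\pi_1^\eta}+\frac1{25}+P_0-P_T
  \le2\ln(k+1)+\frac1{25}+\frac{D^2\delta}{2\alpha}
     +\frac\alpha2\ln\frac{\det A_T}{\det A_0}.
\]
This proves \eqref{eq:main}. Its right side is $O(d\log T)$, because
$1\le\alpha\le K^2/4$ and $v_i\le2\eta^2G^2T\le G^2T/2$.
\end{proof}

\noindent\textbf{Remark 1 (the explicit bound of \cite{gnk}).}
Put $L_T=2\ln\big(\sqrt3(\frac12\log_2T+3)\big)$. The analysis in \cite{gnk} ends
with a bound of the form
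\begin{equation}\label{eq:gnk}
  R_T\le\Big(\frac{c\,G^2}{\lambda}+10GD\Big)
  \bigg(L_T+\frac{D^2d\delta}{2\alpha}
  +\frac\alpha2\sum_{i=1}^d\ln\frac{v_i+\delta}{\delta}\bigg),
\end{equation}
where the modulus is written $\mu$ and the expert is left unspecified. It is
printed with $c=1$. However, its last step substitutes $\gamma=\lambda/(3G^2)$
into $3/(2\gamma)$, which gives $c=9/2$, as in \cite[Corollary~2]{maler}.

When $GD\ge2/5$, Theorem~\ref{thm:main} gives \eqref{eq:gnk} with $c=4$ and with
$\delta$ in place of $d\delta$. Indeed, in that case $\eta_k\le\frac12$ and
$K\le4G^2/\lambda+10GD$, while $2\ln(k+1)+\frac1{25}\le L_T$ always holds.
Without a restriction on scale, \eqref{eq:gnk} is false for every constant $c$
(Appendix~\ref{app}). Such a restriction is implicit in the proof of
\cite[Lemma~2]{gnk}, which replaces $G$ by a bound on the surrogate gradients.
Theorem~\ref{thm:main} holds at every scale.

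\medskip
\noindent\textbf{Remark 2 (other step sizes).}
With $\alpha=1/(4\eta^2)$, the coefficient of the logarithmic sum in
\eqref{eq:main} can be of order $K^3$. Lemma~\ref{lem:expert} needs only
$\alpha\ge1$. If every expert instead uses $\alpha=1$ and $\delta=D^{-2}$, the
same proof with $\theta=\lambda/(2G^2)$ and
$\sum_t\|\h_t\|^2\le2T/(25D^2)$ gives, for all $T$,
\[
  R_T\le\max\Big\{\frac{4G^2}\lambda,\,5GD\Big\}
  \Big(2\ln(k+1)+1+\frac d2\ln\Big(1+\frac{2T}{25}\Big)\Big).
\]
Suppose that, in addition, the experts use $A_t=a_tI$ with
$a_t=\delta+\sum_{\tau\le t}\|\h_\tau\|^2$. Then
$\h_t^\top A_t^{-1}\h_t=1-a_{t-1}/a_t$, so Lemma~\ref{lem:expert} holds with
$\ln a_t$ in place of $\ln\det A_t$. The last bound then holds with $d$ replaced
by $1$, which is the dimension-free rate of \cite{maler,yang}.

\section{Conclusion and Future Work}
The $O(d\log T)$ bound for parameter-free SC-Adagrad follows from one gradient
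estimate, Jensen's inequality and a telescoping sum. For the step sizes of
\cite{gnk}, our worst-case constant grows like $\lambda^{-3}$ as $\lambda\to0$,
against $\lambda^{-1}$ when $\alpha=1$. We have not determined whether this
difference comes from the algorithm or from the analysis.

\appendix

\section{Failure of the Printed Prefactor at Small Scales}\label{app}

This example supports Remark~1 and is not used in the proof of
Theorem~\ref{thm:main}. Given $c>0$, fix $T$ so large that
$T/8>(c+10)(L_T+1)$. Take
\[
  C=[0,1],\qquad f_t(x)=\tfrac\varepsilon2(x-1)^2,\qquad
  d=D=1,\qquad G=\lambda=\varepsilon,\qquad\delta=\varepsilon^2 .
\]
For the expert $\eta=\eta_j$, the number $\beta=\eta\varepsilon=2^{-j}/5$ does not
depend on $\varepsilon$, and $\alpha=\varepsilon^2/(4\beta^2)$. While all experts
lie in $[0,\frac12]$, so does $x_t$, and
\[
  |h_t|=\big|\beta(x_t-1)+2\beta^2(x_t^\eta-x_t)\big|
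  \ge\frac\beta2-\beta^2\ge\frac{3\beta}{10}.
\]
Since $A_t\ge h_t^2$, the expert then moves by at most
$\alpha/|h_t|\le\varepsilon^2/\beta^3$. By induction, for small $\varepsilon$ all
experts stay in $[0,\frac12]$ during the $T$ rounds. Hence
$R_T\ge\varepsilon T/8$.

On the other hand, $D^2d\delta/(2\alpha)=2\beta^2\le2/25$. Lemma~\ref{lem:grad}
gives $v_1\le2\beta^2T$, so $\frac\alpha2\ln(1+v_1/\delta)\to0$ as
$\varepsilon\to0$. For small $\varepsilon$, the right side of \eqref{eq:gnk} is
therefore at most $(c+10)\varepsilon(L_T+1)<R_T$ at every grid point.

\end{document}
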